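# How Thick Must the Buffer Be? A Dichotomy for Distributed Spline Smoothing of 3D Point Clouds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Distributed spline smoothing fits each tetrahedron of a partition from the data in $\ell$ surrounding layers. This article asks how quickly such local fits approach the global fit when the spline space is not known to have a stable local basis. We measure the discrepancy by the excess leverage, which is proportional to the excess variance for unpenalized fits with homoscedastic errors. We assume quasi-uniform partitions of a Lipschitz domain, a common penalty parameter, and a design that determines the penalized fit on each tetrahedron. Two results then hold for every degree and smoothness. First, the average excess is $O(\ell^{-1})$. Second, the worst-case excess over a family of such problems either decays exponentially or exceeds a fixed multiple of $\ell^{-3}$ for infinitely many $\ell$. Worst-case rates such as $\ell^{-4}$ or $e^{-\sqrt\ell}$ therefore never occur. Both exponents are sharp, and $C^1$ cubic splines on the standard uniform partition attain the rate $\ell^{-1}$. For regular designs, a worst-case excess of $o(\ell^{-3})$ also controls the bias. It forces full approximation order and, with sub-Gaussian errors and suitable tuning, the optimal uniform rate for the distributed estimator. We also give an upper bound on the excess that each worker can compute locally.

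**KEYWORDS:** Buffer zone; Distributed learning; Domain decomposition; Leverage; Trivariate spline smoothing

## 1. Introduction

Point clouds from medical imaging and remote sensing are often large and spread over irregular solids. Trivariate penalized splines over triangulations (TPST; Li et al. 2024) accommodate the geometry, but they require one linear system involving all of the data. The nonparametric distributed (NPD) method of Wang et al. (2025) divides this work. Each tetrahedron is surrounded by $\ell$ layers of neighbors, a spline is fitted on that patch, and only the central polynomial is kept. The retained pieces are stacked and then adjusted for smoothness. Wang et al. (2025) study the rate of convergence to the true signal and suggest two layers as a starting point. Equal rates, however, do not make two estimators close. It is therefore natural to ask what each further layer achieves.

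The closest earlier work is Lai and Schumaker (2009), who compared local and global bivariate fits. Their bounds decrease geometrically in the number of layers and require a stable local basis. Yu, Wang, and Wang (2024) used domain decomposition for spatially varying coefficient models. In three dimensions, the stable local bases of Davydov (2001) for $C^r$ splines need degree $d\ge 8r+1$, and the global rates of Li et al. (2024) need $d\ge 6r+3$. For $r=1$, both mean $d\ge 9$, whereas Wang et al. (2025) compute with $d=2$, $3$, and $6$. At low degrees, smoothness conditions can transmit information across the whole domain.

In this article, we study the buffer without any assumption on a basis. We consider observations from the model
$$Y_i=m(\mathbf X_i)+\varepsilon_i,\qquad \mathbf X_i\in\Omega\subset\mathbb R^3,\quad i=1,\ldots,n,\tag{1}$$
where the errors are independent, with mean zero and variance at most $\sigma^2$. All statements are conditional on the design. We compare local and global fits through the difference of their leverages on a tetrahedron.

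Under assumptions (A1) and (A2) below, this excess is $O(\ell^{-1})$ on average (Theorem 1). Our main result is that a uniform bound $c_0\ell^{-3}$ for all large $\ell$, with $c_0$ small, improves itself to an exponential bound (Theorem 2). For regular designs, the same hypothesis yields full approximation order and uniform closeness of the NPD and global estimators (Theorem 3). Neither exponent can be improved, even on a uniform partition (Theorem 4). To our knowledge, these are the first bounds on the effect of the buffer that hold for all $d$ and $r$.

Several ideas come from elsewhere. The passage from polynomial to exponential decay is familiar in statistical physics (Simon 1980), as are criteria that can be checked at one scale (Knabe 1988). The nearest analog of Theorem 2 that we know is due to Kastoryano and Lucia (2018), for frustration-free spin systems. Their hypothesis concerns pairs of overlapping regions and requires errors that are summable over scales. Ours concerns single cells, permits an error of fixed size at every scale, and identifies the critical power. The counting argument for Theorem 1 resembles that of Dodziuk and Mathai (1998). Lemma S1 follows the polynomial approximation method of Demko, Moss, and Smith (1984) and Kornhuber and Yserentant (2016).

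Section 2 reviews the estimators and writes them in terms of projections. Section 3 presents the main results and their use in choosing the buffer. Section 4 gives examples of both kinds of decay, and Section 5 concludes. All proofs are in the supplementary material at the end of the article.

## 2. An Overview of Global and Distributed Spline Smoothing

### 2.1. Splines Over Patches

Let $\triangle$ be a triangulation of $\Omega$ with $N$ tetrahedra and longest edge $h$. Fix a degree $d\ge0$ and a smoothness $r\ge0$, and put $q=\binom{d+3}{3}$. A *patch* is a subset $\omega\subset\triangle$.

Let $V_\omega$ be the space of piecewise polynomials of degree at most $d$, not necessarily continuous, that vanish outside $\omega$. Write $V=V_\triangle$, and let $E_\omega:V\to V_\omega$ set the pieces outside $\omega$ to zero. We abbreviate $\{T\}$ to $T$ in subscripts.

The local spline space $\mathcal S(\omega)\subset V_\omega$ is defined by $C^r$ smoothness across each face shared by two tetrahedra of $\omega$. The global space is $\mathcal S=\mathcal S(\triangle)=\mathcal S_d^r(\triangle)$. We also use $\mathcal S^0(\omega)=\mathcal S\cap V_\omega$, the global splines supported in $\omega$.

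### 2.2. Global and Distributed Estimators

Let $\mathcal E(f,g)=\sum_{T\in\triangle}\int_T\sum_{j,k}(\partial_j\partial_kf)(\partial_j\partial_kg)$. For $\lambda\ge0$, the fit on $\omega$ minimizes
$$\sum_{\mathbf X_i\in\omega}\{Y_i-s(\mathbf X_i)\}^2+\lambda\mathcal E(s,s),\qquad s\in\mathcal S(\omega).$$
Taking $\omega=\triangle$ gives the global estimator $\widehat m^{\rm G}$.

Set $\omega_T^0=\{T\}$, and let $\omega_T^\ell$ consist of all tetrahedra that touch a member of $\omega_T^{\ell-1}$. The *stacked estimator* $\widehat m^{\rm D*}$ agrees on each $T$ with the fit on $\omega_T^\ell$. The NPD estimator is $\widehat m^{\rm D}=\mathcal A\widehat m^{\rm D*}$, where $\mathcal A$ projects onto $\mathcal S$ orthogonally in the Euclidean norm of the Bernstein coefficients (B-coefficients).

### 2.3. A Projection Representation

We equip $V$ with the form
$$\langle f,g\rangle=\sum_{i=1}^nf(\mathbf X_i)g(\mathbf X_i)+\lambda\mathcal E(f,g),\tag{2}$$
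which is assumed to be positive definite. Unmarked norms and orthogonality refer to (2). Each $E_\omega$ is then an orthogonal projection.

Let $W(\omega)$ be the orthogonal complement of $\mathcal S(\omega)$ in $V_\omega$. Let $\Pi_\omega$ and $Z_\omega$ be the orthogonal projections of $V$ onto $W(\omega)$ and $\mathcal S^0(\omega)$. Write $W=W(\triangle)$ and $\Pi=\Pi_\triangle$, and use $\Pi_T^\ell$ and $Z_T^\ell$ when $\omega=\omega_T^\ell$. Since the restriction of a spline is a spline,
$$\Pi_\omega\le\Pi_{\omega'}\le\Pi,\qquad Z_\omega\le Z_{\omega'}\le I-\Pi\qquad\text{for }\omega\subset\omega'.\tag{3}$$

Define $\widetilde m\in V$ by $\langle\widetilde m,f\rangle=\sum_iY_if(\mathbf X_i)$ for all $f\in V$. This is the fit obtained by treating each tetrahedron separately. The criterion in Section 2.2 equals $\|s-\widetilde m\|^2$ up to a constant, so
$$\widehat m^{\rm G}=(I-\Pi)\widetilde m,\qquad \widehat m^{\rm D*}=\sum_TE_T(I-\Pi_T^\ell)\widetilde m.\tag{4}$$

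## 3. The Effect of the Buffer

### 3.1. Excess Leverage

We define the *excess leverage* and its local upper bound by
$$e_\ell(T)=\operatorname{tr}\{E_T(\Pi-\Pi_T^\ell)\},\qquad u_\ell(T)=\operatorname{tr}\{E_T(I-\Pi_T^\ell-Z_T^\ell)\}.$$
By (3), both are nonincreasing in $\ell$, and $0\le e_\ell(T)\le u_\ell(T)\le q$. Neither depends on the responses, and $u_\ell(T)$ uses only the design points in $\omega_T^\ell$.

For a random function $g$, let $\mathcal V_T(g)=\sum_{\mathbf X_i\in T}\operatorname{Var}\{g(\mathbf X_i)\}$.

**Proposition 1.** *In the setting of Section 2, $\mathcal V_T(\widehat m^{\rm D*}-\widehat m^{\rm G})\le\sigma^2e_\ell(T)$. If $\lambda=0$ and all errors have variance $\sigma^2$, then*
$$\mathcal V_T(\widehat m^{\rm D*}-\widehat m^{\rm G})=\mathcal V_T(\widehat m^{\rm D*})-\mathcal V_T(\widehat m^{\rm G})=\sigma^2e_\ell(T).$$

### 3.2. Decay of the Excess Leverage

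Our results use the following assumptions. The second is in force throughout.

- **(A1)** $\Omega$ is a bounded connected polyhedral domain with Lipschitz boundary. The triangulation is $\beta$-quasi-uniform, meaning that every tetrahedron has inradius at least $h/\beta$.
- **(A2)** No design point lies on a face, all fits use the same $\lambda$, and (2) is positive definite.
- **(A3)** There is $\kappa\ge1$ such that $\kappa^{-1}nh^3|\boldsymbol\gamma|^2\le\|f\|^2\le\kappa nh^3|\boldsymbol\gamma|^2$ for every $f\in V$ with B-coefficient vector $\boldsymbol\gamma$.

Assumption (A1) allows singular and nearly singular edges and vertices. When $\lambda>0$, positive definiteness holds as soon as each tetrahedron contains four noncoplanar design points. We call the design *regular* if (A3) holds. By Bernstein's inequality, this has probability tending to one for independent points from a density bounded away from zero and infinity, provided that $nh^3/\log n\to\infty$ and $\lambda=O(nh^4)$.

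The first theorem holds for all degrees and smoothness orders.

**Theorem 1.** *Under (A1) and (A2), there is $C$ depending only on $\Omega$ and $\beta$ such that, for all $\ell\ge1$,*
$$\frac1N\sum_Te_\ell(T)\le\frac1N\sum_Tu_\ell(T)\le\frac{Cq}{\ell}.\tag{5}$$
*Consequently,*
$$\frac1n\sum_{i=1}^n\operatorname{Var}\{\widehat m^{\rm D*}(\mathbf X_i)-\widehat m^{\rm G}(\mathbf X_i)\}\le\frac{Cq\sigma^2N}{n\ell}.$$
*Under (A3), the last bound also holds for $\widehat m^{\rm D}$, with $C\kappa^2$ in place of $C$.*

We next state the main result.

**Theorem 2.** *Under (A1) and (A2), there are $c_0=c_0(\beta)>0$ and $c_1=c_1(\Omega,\beta)>0$ with the following property. Suppose that, for some integer $\ell_0\ge1$, either*

*(a) $\max_Te_\ell(T)\le c_0\ell^{-3}$ for every $\ell\ge\ell_0$, or*

*(b) $\max_Tu_{\ell_0}(T)\le c_0\ell_0^{-3}$.*

*Then*
$$\max_Te_\ell(T)\le2q\exp(-c_1\ell/\ell_0)\qquad\text{for every }\ell\ge0.\tag{6}$$

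For a single problem, the excess vanishes once the buffer covers the domain. Rates of decay therefore refer to a family of problems, such as a sequence with $h\to0$.

**Corollary 1.** *Consider a family of problems satisfying (A1) and (A2) with common $\Omega$, $\beta$, $d$, and $r$. Let $e_\ell^*$ be the supremum of $e_\ell(T)$ over all problems and tetrahedra. Exactly one of the following holds.*

- *The family is **fast**: $e_\ell^*\le Ce^{-c\ell}$ for some $C,c>0$ and all $\ell$.*
- *The family is **slow**: $e_\ell^*>c_0\ell^{-3}$ for infinitely many $\ell$.*

*Among families that satisfy (A3) with bounded $\kappa$, the alternative depends only on the triangulations, $d$, and $r$.*

Although the excess leverage measures variance, its decay also controls bias. Write $\|\cdot\|_\infty$ for the supremum norm and $\|m\|_{d+1,\infty}$ for the norm of $\mathcal W^{d+1,\infty}(\Omega)$.

**Theorem 3.** *Suppose that (A1)–(A3) hold, together with (a) or (b) of Theorem 2. Let $m\in\mathcal W^{d+1,\infty}(\Omega)$ and $\eta=\|\widetilde m-m\|_\infty+h^{d+1}\|m\|_{d+1,\infty}$. Then, for all $\ell\ge0$,*
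$$\inf_{s\in\mathcal S}\|m-s\|_\infty\le Ch^{d+1}\|m\|_{d+1,\infty},\tag{7}$$
$$\|\widehat m^{\rm G}-m\|_\infty\le C\eta,\qquad \|\widehat m^{\rm D*}-\widehat m^{\rm G}\|_\infty+\|\widehat m^{\rm D}-\widehat m^{\rm G}\|_\infty\le Ce^{-c\ell}\eta,\tag{8}$$
*where $C,c>0$ depend only on $\Omega$, $\beta$, $\kappa$, $d$, and $\ell_0$.*

**Corollary 2.** *Suppose that the hypotheses of Theorem 3 hold as $n\to\infty$, with $m$, $\Omega$, $\beta$, $\kappa$, $d$, and $\ell_0$ fixed, and that the errors are uniformly sub-Gaussian. Put*
$$a_n=h^{d+1}+\lambda/(nh^2)+\{\log n/(nh^3)\}^{1/2}.$$
*Then $\|\widehat m^{\rm D}-m\|_\infty=O_P(a_n)$ for any choice of $\ell$. If $\ell\to\infty$, however slowly, then $\|\widehat m^{\rm D}-\widehat m^{\rm G}\|_\infty=o_P(a_n)$.*

With $h\asymp(\log n/n)^{1/(2d+5)}$ and $\lambda=O(nh^{d+3})$, this is the optimal uniform rate of Stone (1982).

**Remark 1.** The proof of Theorem 2 under (a) uses only that $W(\omega)\subset V_\omega$ increases with $\omega$. It therefore applies when $\mathcal S$ is an arbitrary subspace of $V$ and $\mathcal S(\omega)=E_\omega\mathcal S$. In this sense, the dichotomy is a property of windowed least squares in general.

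### 3.3. Implementation Details

#### 3.3.1. Selection of the Buffer Thickness

Let $\mathbf G$ be the block diagonal matrix of (2) on $\omega_T^\ell$, and let the columns of $\mathbf Q_2$ be a basis for the null space of the smoothness conditions on this patch. The worker computes the trace of the $T$-block of
$$\mathbf Q_2(\mathbf Q_2^\top\mathbf G\mathbf Q_2)^{-1}\mathbf Q_2^\top\mathbf G.$$
It repeats the computation after also requiring derivatives up to order $r$ to vanish on the faces between the patch and the rest of $\triangle$. The difference of the two traces is $u_\ell(T)$.

Each worker can add layers until $u_\ell(T)\le\epsilon$. Proposition 1 then bounds the variance of its discrepancy from the global fit by $\sigma^2\epsilon$. By (5), at most a fraction $Cq/(\epsilon\ell)$ of the workers need more than $\ell$ layers.

#### 3.3.2. Selection of the Aggregation Step

By (4), no buffer is needed if the master receives the blocks of $\mathbf G$ and projects $\widetilde m$ in the inner product (2), since this returns $\widehat m^{\rm G}$ exactly. The buffer matters when the global solve is omitted, as in $\widehat m^{\rm D*}$, or when it uses the design-free projection $\mathcal A$.

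## 4. Analytical Studies

### 4.1. Low Degrees on a Uniform Partition

The Freudenthal partition $\triangle_M$ of $[0,1]^3$ is cut out by the planes $x_j\in M^{-1}\mathbb Z$ and $x_j-x_k\in M^{-1}\mathbb Z$, $j\ne k$. It divides each of $M^3$ cubes into six congruent tetrahedra.

**Theorem 4.** *Consider the family $\{\triangle_M\}_{M\ge1}$, with (A2) and (A3) holding for a common $\kappa$. The following hold with $c,C>0$ depending only on $d$, $r$, and $\kappa$.*

*(i) If $d\le3r$, some polynomial $m$ of degree $d+1$ has $\inf_{s\in\mathcal S}\|m-s\|_\infty\ge ch^d$ for all $M$, and the family is slow.*

*(ii) If $3r/2+1\le d\le3r$, then $e_\ell(T)\ge c/\ell$ for every $T$ and $1\le\ell\le cM$.*

*(iii) If $d=r$, then for every $T$ we have $e_\ell(T)\le C\ell^{-3}$ for all $\ell\ge1$, and $e_\ell(T)\ge c\ell^{-3}$ for $1\le\ell\le cM$.*

Part (ii) shows that (5) is sharp. It covers $(d,r)=(3,1)$, the main simulation setting of Wang et al. (2025), although their meshes are different. It also covers $(5,2)$ and $(6,2)$. These two spaces contain the box splines with each of the three coordinate directions and $(1,1,1)$ taken twice, so they approximate smooth functions to order $h^4$ (de Boor, Höllig, and Riemenschneider 1993). Slow decay thus occurs in spaces that do approximate well.

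In part (iii), the local fit is a polynomial regression. This case shows that the smallness of $c_0$ in Theorem 2(a) cannot be dropped and that the exponent 3 cannot be lowered.

**Remark 2.** The loss of order in part (i) is of the kind found in the plane by de Boor and Jia (1993). It shows that the uniform bound in Theorem 2 of Wang et al. (2025) needs a hypothesis on the spline space beyond quasi-uniformity. Theorem 3 supplies one.

### 4.2. High Degrees on Arbitrary Partitions

The next result shows that the fast alternative occurs, and that condition (b) of Theorem 2 detects it at high degrees. It is a trivariate counterpart of the decay found by Lai and Schumaker (2009). Its proof uses the separation of smoothness conditions in Alfeld, Schumaker, and Sirvent (1992) and Davydov (2001).

**Proposition 2.** *Under (A1)–(A3), if $d\ge8r+1$, then $u_\ell(T)\le Ce^{-c\ell}$ for all $T$ and $\ell$, where $C,c>0$ depend only on $\beta$, $\kappa$, and $d$.*

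## 5. Conclusions and Discussion

Under (A1) and (A2), a buffer of $O(1/\epsilon)$ layers always brings the average excess leverage below $\epsilon$, and this order is necessary in some cases. In a fast family, $O\{\log(1/\epsilon)\}$ layers suffice on every tetrahedron. Any worst-case decay faster than $\ell^{-3}$ is already exponential.

The analysis has limits. It uses a common penalty parameter, whereas the NPD method can tune each patch separately. The lower bounds on the excess concern the stacked estimator before its smoothness adjustment. Our value of $c_0$ is very conservative, so condition (b) is mainly of theoretical interest, although the stopping rule in Section 3.3.1 does not involve $c_0$. Finally, Section 4 does not classify the degrees $3r<d\le8r$, which include $C^1$ splines of degree six.

## Supplementary Materials

### S.1. Preliminaries

Let $\boldsymbol x_T$ be the incenter of $T$, and let $\varrho(T,T')=\min\{\ell:T'\in\omega_T^\ell\}$, which is a metric. There are integers $C_1=C_1(\beta)$ and $C_2=C_2(\Omega,\beta)$ such that, for $L\ge1$:

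- **(G1)** $|\boldsymbol x_T-\boldsymbol x_{T'}|_\infty\le2h\varrho(T,T')$.
- **(G2)** A cube of side $Lh$ contains at most $C_1L^3$ incenters.
- **(G3)** If $|\boldsymbol x_T-\boldsymbol x_{T'}|_\infty\le Lh$, then $\varrho(T,T')\le C_2L$.

The first is immediate, and the second holds because inscribed balls have disjoint interiors. For the third, (A1) provides a path in $\Omega$ of length $O(Lh)$ between the incenters. By (G2), it meets $O(L)$ tetrahedra, and these contain a chain of touching tetrahedra from $T$ to $T'$. Also, (G1) and (G2) show that $\omega_T^\ell$ has $O\{(\ell+1)^3\}$ members.

Suppose that $g_j\in V_{\omega_j}$ and that each tetrahedron lies in at most $K$ of the $\omega_j$. The Cauchy–Schwarz inequality on each tetrahedron gives
$$\Big\|\sum_jg_j\Big\|^2\le K\sum_j\|g_j\|^2.\tag{S1}$$
For any orthogonal projection $P$, we also have
$$\|PE_\omega\|^2\le\operatorname{tr}(E_\omega P),\qquad\operatorname{tr}(E_TP)\le q\|PE_T\|^2.\tag{S2}$$

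Given a grid of half-open cubes, the *block* $B$ of a cube is the set of tetrahedra with incenter in that cube. We write $B^+$ and $B^{++}$ for the sets obtained from the concentric cubes with three and five times the side length. Sums run over nonempty blocks.

### S.2. Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* For $f\in V$, we have $\operatorname{Var}\langle\widetilde m,f\rangle\le\sigma^2\sum_if(\mathbf X_i)^2\le\sigma^2\|f\|^2$. Hence the covariance operator of $\widetilde m$ is at most $\sigma^2I$. For an orthogonal projection $P$, it follows that
$$\mathcal V_T(P\widetilde m)\le\mathbb E\|E_TP(\widetilde m-\mathbb E\widetilde m)\|^2\le\sigma^2\operatorname{tr}(E_TP).$$
These are equalities when $\lambda=0$ and the variances equal $\sigma^2$. Apply this with $P=\Pi-\Pi_T^\ell$, $I-\Pi_T^\ell$, and $I-\Pi$, and use (4). ∎

*Proof of Theorem 1.* Since $u_\ell(T)\le q$, we may assume that $L=\ell/C_2\ge1$. Shift a grid of side $Lh$ uniformly at random. By (G1), two tetrahedra with a common face fall in different blocks with probability at most $6/L$. There are at most $2N$ interior faces, so for some shift at most $12N/L$ faces lie between different blocks.

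By (G3), $B\subset\omega_T^\ell$ for every $T\in B$. Thus (3) gives
$$\sum_Tu_\ell(T)\le\sum_B\operatorname{tr}\{E_B(I-\Pi_B-Z_B)\}=\sum_B\{\dim\mathcal S(B)-\dim\mathcal S^0(B)\}.$$
Within $\mathcal S(B)$, the subspace $\mathcal S^0(B)$ is defined by at most $q$ linear conditions for each face between $B$ and another block. The right side is therefore at most $24qN/L$, which proves (5).

The variance bound follows from Proposition 1. Finally, $\widehat m^{\rm D}-\widehat m^{\rm G}=\mathcal A(\widehat m^{\rm D*}-\widehat m^{\rm G})$, and (A3) gives $\|\mathcal A\|\le\kappa$. The bound on the expected squared norm in the preceding proof yields the last claim. ∎

### S.3. Proofs of Theorem 2 and Corollary 1

**Lemma S1.** *Let $\mathcal U$ be a collection of patches, each of $\varrho$-diameter at most an integer $p\ge1$, with each tetrahedron in at most $K$ of them. Suppose that, for some $A\ge1$,*
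$$\|\Pi f\|^2\le A\sum_{U\in\mathcal U}\|\Pi_Uf\|^2\qquad\text{for all }f\in V.\tag{S3}$$
*Then $\|(\Pi-\Pi_T^\ell)E_T\|\le\{1-(AK)^{-1}\}^{\lfloor\ell/p\rfloor}$ for all $T$ and $\ell$.*

*Proof.* Let $J=K^{-1}\sum_U\Pi_U$ and $j=\lfloor\ell/p\rfloor$. We have $J=\Pi J\Pi$ by (3), and $J\le I$ because $\Pi_U\le E_U$. Together with (S3), this gives $(AK)^{-1}\Pi\le J\le\Pi$.

For $f\in V_T$, put $g=f-(I-J)^jf$. Then $\Pi f-g=(I-J)^j\Pi f$, whose norm is at most $\{1-(AK)^{-1}\}^j\|f\|$.

The operator $J$ maps functions supported in $\omega_T^k$ into $W(\omega_T^{k+p})$, since only the patches $U$ that share a tetrahedron with $\omega_T^k$ contribute. As $g$ is a combination of $Jf,\ldots,J^jf$, it lies in $W(\omega_T^\ell)$. The point of this space nearest to $\Pi f$ is $\Pi_T^\ell\Pi f=\Pi_T^\ell f$. Hence $\|(\Pi-\Pi_T^\ell)f\|\le\|\Pi f-g\|$. ∎

*Proof of Theorem 2.* Put $\delta=1/500$, $c_0=\delta^2/(8C_1)$, and $\ell_k=2^k\ell_0$. Let the blocks of level $k$ come from the grid $2\ell_kh\mathbb Z^3$. These grids are nested. A block $B$ of level $k$ has at most $8C_1\ell_k^3$ members, and $\omega_T^{\ell_k}\subset B^+$ for $T\in B$ by (G1). Define
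$$R_k=\sum_{B\text{ of level }k}\Pi_{B^+}E_B.$$
The range of $R_k$ lies in $W$. We shall show that either hypothesis implies
$$\langle R_0w,w\rangle\ge\tfrac34\|w\|^2\qquad\text{for all }w\in W.\tag{S4}$$

Assume (a). By (3) and (S2), every block of every level satisfies
$$\|(\Pi-\Pi_{B^+})E_B\|^2\le\sum_{T\in B}e_{\ell_k}(T)\le\delta^2.\tag{S5}$$
The operators in (S5) do not have local ranges, so (S1) cannot be used to bound their sum $\Pi-R_k$. We bound two related operators whose terms are local.

*Step 1: consecutive levels are close.* Let $\widehat B$ be the parent of a block $B$ of level $k$. Since $B^+\subset\widehat B^+$,
$$(R_{k+1}-R_k)f=\sum_B\Pi_{\widehat B^+}(\Pi-\Pi_{B^+})E_Bf.$$
The term indexed by $B$ is supported in $\widehat B^+$ and has norm at most $\delta\|E_Bf\|$. A tetrahedron lies in $\widehat B^+$ for at most $8\cdot27$ blocks $B$. By (S1),
$$\|R_{k+1}-R_k\|\le\sqrt{216}\,\delta\le15\delta.\tag{S6}$$

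*Step 2: each level is nearly idempotent.* Let $w_B=\Pi_{B^+}E_Bf$, so that $(R_k-R_k^2)f=\sum_B(I-R_k)w_B$. Because $w_B$ lies in $W$ and is supported in $B^+$,
$$(I-R_k)w_B=(\Pi-R_k)w_B=\sum_{B'\subset B^+}(\Pi-\Pi_{(B')^+})E_{B'}w_B,$$
where $B'$ runs over at most 27 blocks of level $k$. The first expression is supported in $B^{++}$. By (S5), the last has norm at most $\sqrt{27}\,\delta\|E_Bf\|$. Applying (S1) with $K=125$ gives
$$\|R_k-R_k^2\|\le\sqrt{125\cdot27}\,\delta\le59\delta.\tag{S7}$$

*Step 3: descent from the largest scale.* Let $G_k:W\to W$ be the restriction of $I-R_k$, and let $\theta_k=\|G_k\|$. On $W$, we have $G_k-G_k^2=R_k-R_k^2$. Thus (S6) and (S7) give
$$\theta_k\le\theta_{k+1}+15\delta,\qquad\theta_k\le\theta_k^2+59\delta.$$
For large $k$, every nonempty block has $B^+=\triangle$, so $R_k=\Pi$ and $\theta_k=0$. If $\theta_{k+1}\le1/4$, the first inequality gives $\theta_k\le1/2$. The second then gives $\theta_k\le118\delta<1/4$. By downward induction, $\theta_0\le1/4$, and (S4) follows.

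*Step 4: hypothesis (b).* Assume (b) instead. For blocks of level 0, (3) and (S2) give $\|E_B(I-\Pi_{B^+}-Z_{B^+})\|\le\delta$. For $w\in W$, we have $Z_{B^+}w=0$, so
$$E_B(I-\Pi_{B^+})w=E_B(I-\Pi_{B^+}-Z_{B^+})E_{B^+}w.$$
Summing squared norms gives $\|w-R_0^*w\|^2\le27\delta^2\|w\|^2$, which again implies (S4).

*Step 5: exponential decay.* For $w\in W$, (S4) and the Cauchy–Schwarz inequality give
$$\tfrac34\|w\|^2\le\sum_B\langle E_Bw,\Pi_{B^+}w\rangle\le\|w\|\Big(\sum_B\|\Pi_{B^+}w\|^2\Big)^{1/2}.$$
Taking $w=\Pi f$ proves (S3) for the patches $B^+$ of level 0, with $A=2$ and $K=27$. By (G3), we may take $p=6C_2\ell_0$. Lemma S1 and (S2) yield $e_\ell(T)\le q(53/54)^{2\lfloor\ell/p\rfloor}$, which implies (6). ∎

*Proof of Corollary 1.* The two alternatives are incompatible. If the family is not slow, then (a) holds with a common $\ell_0$, and Theorem 2 shows that it is fast.

In a fast family, Step 5 gives (S3) with common constants. The quantity $\|\Pi_\omega f\|$ is the distance from $E_\omega f$ to $\mathcal S(\omega)$. Therefore (S3) persists, with a different $A$, for any uniformly equivalent inner product that is a sum over tetrahedra. Lemma S1 applies to that inner product as well, which proves the last claim. ∎

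### S.4. Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* Let $D_\ell=\sum_TE_T(\Pi-\Pi_T^\ell)$, and note that $D_0=\Pi$. Step 5 gives $\|E_TD_\ell\|\le Ce^{-c\ell}$. If $\varrho=\varrho(T,T')>\ell$, then $\Pi_T^\ell E_{T'}=\Pi_T^{\varrho-1}E_{T'}=0$, so $E_TD_\ell E_{T'}=E_TD_{\varrho-1}E_{T'}$. In all cases,
$$\|E_TD_\ell E_{T'}\|\le Ce^{-c\max\{\ell,\varrho(T,T')\}}.\tag{S8}$$
By (A3), $\|E_Tf\|$ is uniformly comparable to $(nh^3)^{1/2}\|E_Tf\|_\infty$. We sum (S8) over $T'$, use the cubic growth of patches, and decrease $c$ to obtain
$$\|D_\ell f\|_\infty\le Ce^{-c\ell}\|f\|_\infty.\tag{S9}$$

As in the proof of Corollary 1, (S3) holds for the Euclidean coefficient inner product with $A=2\kappa^2$. The case $\ell=0$ of (S9) for that inner product gives $\|\mathcal Af\|_\infty\le C\|f\|_\infty$.

Since $\Omega$ is Lipschitz, $m$ extends to $\mathbb R^3$ with a comparable $\mathcal W^{d+1,\infty}$ norm (Stein 1970, chap. VI). Let $p_T$ be its Taylor polynomial of degree $d$ at $\boldsymbol x_T$, and let $f=\sum_TE_Tp_T$. By (G1),
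$$\|E_{T'}(f-p_T)\|_\infty\le C\{1+\varrho(T,T')\}^{d+1}h^{d+1}\|m\|_{d+1,\infty}.$$
Global polynomials lie in $\mathcal S$, so $E_T\Pi f=\sum_{T'}E_T\Pi E_{T'}(f-p_T)$. Using (S8) with $\ell=0$, we find $\|\Pi f\|_\infty\le Ch^{d+1}\|m\|_{d+1,\infty}$. The spline $s=f-\Pi f$ therefore satisfies the bound in (7).

For this $s$, we have $\|\widetilde m-s\|_\infty\le C\eta$ and $D_\ell s=0$. By (4),
$$\widehat m^{\rm G}-s=(I-D_0)(\widetilde m-s),\quad\widehat m^{\rm D*}-\widehat m^{\rm G}=D_\ell(\widetilde m-s),\quad\widehat m^{\rm D}-\widehat m^{\rm G}=\mathcal AD_\ell(\widetilde m-s).$$
Now (8) follows from (S9) and the bound on $\mathcal A$. ∎

*Proof of Corollary 2.* It suffices to show that $\|\widetilde m-m\|_\infty=O_P(a_n)$. Put $\mu=nh^3$, and let $\phi$ belong to an orthonormal basis of $V_T$. Then
$$\langle\widetilde m-p_T,\phi\rangle=\sum_{\mathbf X_i\in T}(m-p_T)(\mathbf X_i)\phi(\mathbf X_i)-\lambda\mathcal E(p_T,\phi)+\sum_{\mathbf X_i\in T}\varepsilon_i\phi(\mathbf X_i).$$
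Applying (A3) to constants shows that $T$ contains $O(\mu)$ design points, so the first term is $O(h^{d+1}\mu^{1/2})$. The second derivatives of $\phi$ are $O(h^{-2}\mu^{-1/2})$, so the second term is $O(\lambda h\mu^{-1/2})$. The third is uniformly sub-Gaussian because $\sum_i\phi(\mathbf X_i)^2\le1$. Its maximum absolute value over the $qN\le qn$ basis functions is $O_P(\sqrt{\log n})$. Dividing by $\mu^{1/2}$ converts these bounds to the supremum norm. ∎

### S.5. Proof of Theorem 4

*Part (i).* Choose integers $0\le k_1,k_2,k_3\le r$ with sum $d$, and put
$$\Lambda=\partial_2^{k_1}\partial_3^{k_2}(\partial_1+\partial_2+\partial_3)^{k_3}.$$
The partition projects to the three-direction mesh in the $(x_2,x_3)$-plane. Above each triangle lies a column of $3M$ tetrahedra. Consecutive members of a column are separated by a plane on which $x_1$, $x_1-x_2$, or $x_1-x_3$ is constant.

Each such plane is parallel to two of the three directions in $\Lambda$, and the remaining direction occurs at most $r$ times. The jump of $s\in\mathcal S$ is divisible by the $(r+1)$th power of the plane's equation, so the jump of $\Lambda s$ vanishes on the plane. Since $\Lambda s$ is piecewise constant,
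$$\Lambda s\text{ is constant along each column, for every }s\in\mathcal S.\tag{S10}$$

Take $m$ of degree $d+1$ with $\Lambda m=x_1$. By (S10), $\|\Lambda(m-s)\|_\infty\ge1/2$ for all $s\in\mathcal S$. Markov's inequality for polynomials, applied on each tetrahedron, gives $\|m-s\|_\infty\ge ch^d$. Thus (7) fails as $M\to\infty$, and the family is slow by Theorem 3.

For the remaining parts, rescale space so that the grid cubes have unit side, and divide the inner product by $nh^3$. The projections are unchanged, and $\|f\|^2\asymp\sum_T\|E_Tf\|_\infty^2$.

*Part (ii).* We can also require $k_1,k_2\le d-r-1$ and $k_3\le d-r$. Indeed, for $d\le2r$ these upper bounds sum to $3(d-r)-2\ge d$, and for $d\ge2r+1$ they impose nothing new.

Let $\psi$ be the bivariate box spline with directions $(1,0)$, $(0,1)$, $(1,1)$ and multiplicities $k_1+1$, $k_2+1$, $k_3$. We use three standard facts (de Boor, Höllig, and Riemenschneider 1993, chap. I).

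- It has compact support and is piecewise polynomial on the three-direction mesh. Its degree is the total multiplicity minus two, which is $d$.
- It is $C^r$, because any two multiplicities sum to at least $r+2$.
- Its derivative in one of its directions is a backward difference of the box spline with that multiplicity reduced by one.

By the third fact, $\Lambda\{\psi(x_2,x_3)\}$ is an iterated backward difference of the indicator of the unit square. It therefore equals one inside that square.

Translate $\psi$ by an integer vector so that this square lies under $T$, and let $g$ be the restriction of $\psi(x_2,x_3)$ to $\omega_T^\ell$. Then $g\in\mathcal S(\omega_T^\ell)$ and $\Lambda g=1$ on $T$. Also, $g$ is bounded and is nonzero on only $O(\ell)$ tetrahedra, so $\|g\|^2\le C\ell$.

Let $f\in V_T$ represent the functional $s\mapsto(\Lambda s)|_T$, so that $\|f\|\le C$. Then
$$\|(I-\Pi_T^\ell)f\|^2\ge\frac{\langle f,g\rangle^2}{\|g\|^2}\ge\frac c\ell,\qquad\|(I-\Pi)f\|^2=\sup_{0\ne s\in\mathcal S}\frac{\langle f,s\rangle^2}{\|s\|^2}\le\frac CM.$$
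The last inequality holds because (S10) forces $\|E_{T'}s\|\ge c|\langle f,s\rangle|$ for all $3M$ tetrahedra $T'$ in the column of $T$. Hence
$$\|f\|^2e_\ell(T)\ge\langle(\Pi-\Pi_T^\ell)f,f\rangle\ge c/\ell-C/M,$$
which proves (ii).

*Part (iii).* Each patch $\omega=\omega_T^\ell$ with $\ell\ge1$ is connected through faces. Indeed, it is built by adding full vertex stars that overlap the previous patch, and these stars are connected through faces. For $d=r$, the space $\mathcal S(\omega)$ therefore consists of single polynomials.

If $\omega=\triangle$, the excess is zero. Otherwise $\ell\le CM$, and $\omega$ contains a cube of side at least $c\ell$ that contains $T$. Equivalence of polynomial norms on this cube gives $\|E_Ts\|^2\le C\ell^{-3}\|s\|^2$ for $s\in\mathcal S(\omega)$. Thus $\operatorname{tr}\{E_T(I-\Pi_\omega)\}\le C\ell^{-3}$ by (S2). The constant function shows that this trace is at least $c\ell^{-3}$. In the same way, $\operatorname{tr}\{E_T(I-\Pi)\}\le CM^{-3}$. Since $e_\ell(T)$ is the difference of the two traces, (iii) follows. ∎

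### S.6. Proof of Proposition 2

Let $\operatorname{st}(\tau)$ be the set of tetrahedra containing a vertex or edge $\tau$.

**Lemma S2.** *Assume (A1)–(A3) and $d\ge8r+1$. For $f\in V$, put $\epsilon_v=\|\Pi_{\operatorname{st}(v)}f\|$. There is $s\in\mathcal S$ such that $\|E_T(s-f)\|\le C\sum_{v\in T}\epsilon_v$ for every $T$, where the sum is over the vertices of $T$.*

*Proof.* Let $s_v\in\mathcal S(\operatorname{st}(v))$ be at distance $\epsilon_v$ from $E_{\operatorname{st}(v)}f$.

For an edge $e=[v,w]$, use orthonormal coordinates $(t,\boldsymbol y)$ whose $t$-axis contains $e$. On each tetrahedron of $\operatorname{st}(e)$, write $s_w-s_v=\sum_{\nu}g_\nu(t)\boldsymbol y^\nu$. For $j\le4r$, let $H_jg$ be the polynomial of degree at most $2(4r-j)+1$ whose derivatives up to order $4r-j$ vanish at $v$ and agree with those of $g$ at $w$. Put
$$s_e=s_v+\sum_{|\nu|\le4r}(H_{|\nu|}g_\nu)(t)\,\boldsymbol y^\nu.$$
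This has degree at most $d$. The operation acts only on $t$ within each homogeneous degree in $\boldsymbol y$, so it preserves divisibility by powers of linear forms in $\boldsymbol y$. Hence $s_e\in\mathcal S(\operatorname{st}(e))$. Up to order $4r$, each piece of $s_e$ has the derivatives of $s_v$ at $v$ and those of $s_w$ at $w$. By scaling, $s_e$ is within $C(\epsilon_v+\epsilon_w)$ of $f$ on $\operatorname{st}(e)$.

In $T=\langle v_1,\ldots,v_4\rangle$, say that a B-coefficient index $\alpha$ is in the *zone* of a vertex, edge, or face $\tau$ if $\sum_{v_i\notin\tau}\alpha_i$ is at most $4r$, $2r$, or $r$, respectively. Since $d\ge8r+1$, adding these inequalities shows the following.

- Vertex zones are disjoint, and an edge zone meets only the vertex zones of its endpoints.
- Two edge zones meet only within the zone of a common endpoint.
- An index in the zone of a face $F$ and in any other zone lies in the zone of a vertex or edge of $F$.

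Give $s$ the coefficients of $s_v$ and $s_e$ on the vertex and edge zones, and those of $f$ elsewhere. This is consistent, because the coefficients in a vertex zone are determined by the derivatives up to order $4r$ at that vertex.

Let $F=\langle v_1,v_2,v_3\rangle$ be shared by $T$ and $T'$, in an arbitrarily chosen order. Smoothness across $F$ is equivalent to
$$\gamma^{T'}_{(\alpha_1,\alpha_2,\alpha_3,j)}=\sum_{|\nu|=j}b_\nu\,\gamma^T_{(\alpha_1,\alpha_2,\alpha_3,0)+\nu},\qquad j\le r,$$
where the $b_\nu$ are the Bernstein polynomials of degree $j$ for $T$, evaluated at the opposite vertex of $T'$ (Lai and Schumaker 2007, chap. 15). They are bounded under (A1).

If the index on the left lies in the zone of a vertex or edge of $F$, so do all indices on the right, and the condition already holds. Otherwise, redefine the left side by this formula. That index lies in no other zone, so the changes for different faces do not interact. We obtain $s\in\mathcal S$. Since $s_{v_1}$ satisfies the same formula, comparison with it gives the required bound for the redefined coefficients. ∎

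*Proof of Proposition 2.* Write $\omega^j=\omega_T^j$, and let $g\in\mathcal S(\omega^\ell)$ be orthogonal to $\mathcal S^0(\omega^\ell)$. For $1\le j\le\ell-1$, apply Lemma S2 to $f=E_{\omega^j}g$.

If $\epsilon_v\ne0$, then $\operatorname{st}(v)\subset U:=\omega^{j+1}\setminus\omega^{j-1}$ and $\epsilon_v\le\|E_{\operatorname{st}(v)}g\|$. Thus $s-f$ is supported in $U$, has norm at most $C\|E_Ug\|$, and $s\in\mathcal S^0(\omega^\ell)$. Orthogonality gives
$$\|E_{\omega^{j-1}}g\|^2\le\langle g,f\rangle=\langle g,f-s\rangle\le C\big(\|E_{\omega^{j+1}}g\|^2-\|E_{\omega^{j-1}}g\|^2\big).$$
Iterating over odd $j$ yields $\|E_Tg\|^2\le\{C/(1+C)\}^{\lfloor\ell/2\rfloor}\|g\|^2$. The orthogonal projection $P$ onto the space of all such $g$ satisfies $u_\ell(T)=\operatorname{tr}(E_TP)$, so (S2) completes the proof. ∎
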